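# Unbiased Estimation in a Model with Gaussian Sub-Models: Exact Sample-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample of size $n\ge2$ is drawn from a normal distribution whose mean is one of $p$ known values and whose variance is unknown and unrestricted. We determine when the sample mean and the sample variance, which ignore the list of candidate means, can be dominated under quadratic loss by estimators that are still unbiased. For the sample mean this is possible if and only if $n\ge 4p-5$, whatever the spacing of the candidates. For the sample variance it is possible if and only if $n\ge 2d-7$, where $d$ is the least degree of a polynomial that vanishes and has a positive second derivative at every candidate. For equally spaced candidates the condition reads $n\ge 8\lceil p/2\rceil-11$. When improvement is possible, we find the exact order of the best gain as the sub-models become indistinguishable, and show that the gain can come arbitrarily close to that from knowing the mean as they separate. The standard deviation behaves differently. For every $n\ge 2$ and every $p$, the variance of its usual unbiased estimator can be reduced, without introducing bias, by a factor depending only on $n$ and $p$.

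*AMS Subject Classifications:* Primary 62C15, 62F10; Secondary 62F30.

*Key Words and Phrases:* Admissibility; incomplete sufficient statistics; inference after model selection; multistep formulas; restricted parameter space; unbiased estimators of zero.

## 1 Sub-Model Structure and Unbiasedness

Suppose that the distribution of the data is known to lie in one of several sub-models, and that a parameter common to all of them is to be estimated. An estimator built for a larger model, containing every sub-model, is usually simple and often unbiased. Selecting a sub-model, or averaging over the sub-models, uses more of what is known, but tends to introduce bias. It is natural to ask whether this bias is a necessary price for an improvement.

Dukić and Peña (2005) compared these strategies in the model
$$
\mathcal M_p=\{N(\mu,\sigma^2):\ \mu\in\{\mu_1,\dots,\mu_p\},\ \sigma>0\},
$$
where $\mu_1<\dots<\mu_p$ are known. With the sample variance $S^2$ as the baseline, they found sizeable gains from two-step and weighted estimators of $\sigma^2$. They also showed, for $p=2$, that the two-step maximum likelihood estimator is biased downward, although each of its two components is unbiased in its own sub-model. This leaves the following question. *For which sample sizes and which candidate means is there an unbiased estimator that dominates $S^2$ throughout $\mathcal M_p$?* We answer it completely, together with the same question for the sample mean and for the usual unbiased estimator of $\sigma$.

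The classical improvements of Stein (1964) and Brewster and Zidek (1974), and recent ones such as that of Maruyama (2026), are biased and do not bear on this question. The closest work concerns exponential families with polynomial relations among the natural parameters, of which $\mathcal M_p$ is an example. Wijsman (1958) constructed unbiased estimators of zero in such families, and Kagan and Palamodov (1967) studied which statistics remain uniformly minimum variance unbiased (UMVU); see also Linnik (1968). However, an estimator fails to be UMVU as soon as it is beaten at one parameter point, whereas domination requires a single competitor to do as well at all points. Variance bounds for estimating a normal mean restricted to the integers were given by Hammersley (1950) and Khan (2003), and Choirat and Seri (2012) treat discrete parameter models more generally. Sample-size conditions for unbiased improvement are familiar from the common mean problem (Graybill and Deal (1959); Brown and Cohen (1974)). To our knowledge, no criterion for unbiased improvement in $\mathcal M_p$ has been given before.

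Section 2 fixes the notation and gives an explicit improvement of $S^2$ for two sub-models. Section 3 contains the threshold theorem and the size of the attainable gain. Section 4 evaluates the threshold in terms of the number and spacing of the means. Section 5 treats other powers of $\sigma$, and Section 6 offers some concluding remarks. All proofs are in Appendix A.

## 2 Global-Type Estimators and Their Unbiased Competitors

Let $\boldsymbol X=(X_1,\dots,X_n)'$, with $n\ge2$, be an IID sample from a member of $\mathcal M_p$. Put $W=\sum_j(X_j-\bar X)^2$ and $S^2=W/(n-1)$. Two problems will be treated together, indexed by $r$:

- $r=1$: estimation of $\mu$ with loss $(a-\mu)^2/\sigma^2$. The global-type estimator is $\bar X$, with risk $1/n$.
- $r=2$: estimation of $\sigma^2$ with loss $(a-\sigma^2)^2/\sigma^4$. The global-type estimator is $S^2$, with risk $2/(n-1)$.

Unbiasedness always refers to $\mathcal M_p$. An estimator *dominates* another if its risk is nowhere larger on $\mathcal M_p$ and somewhere smaller.

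Let $\mathcal U$ be the class of Borel functions $h$ on $\Re^n$ with $\mathbf E_{\mu_i,\sigma}h^2<\infty$ and $\mathbf E_{\mu_i,\sigma}h=0$ for all $i$ and $\sigma$. The unbiased estimators with finite risk are $\bar X-h$ when $r=1$, and $S^2+h$ when $r=2$, with $h\in\mathcal U$. The *gain* $G_r(h;i,\sigma)$ is the risk of the global-type estimator minus the risk of this competitor, at $(\mu_i,\sigma)$.

The gain is governed by the expectation of $h$ just outside the model. Define $g_h(\mu,\sigma)=\mathbf E_{\mu,\sigma}h$ for all real $\mu$, and let $g_h^{(r)}$ be its $r$th derivative in $\mu$.

**Proposition 2.1** *Let $\gamma_1=1/n$ and $\gamma_2=1/[n(n-1)]$. For $h\in\mathcal U$,*
$$
G_r(h;i,\sigma)=2\gamma_r\,g_h^{(r)}(\mu_i,\sigma)-\sigma^{-2r}\,\mathbf E_{\mu_i,\sigma}h^2. \tag{1}
$$

If the true mean $\mu_i$ were known, the UMVU estimators would be $\mu_i$ itself and $n^{-1}\sum_j(X_j-\mu_i)^2$. Hence no gain can exceed
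$$
G_1^*=\frac1n,\qquad G_2^*=\frac2{n-1}-\frac2n .
$$

With two sub-models, as in the Neyman–Pearson setting, $S^2$ has an improvement in closed form.

**Proposition 2.2** *Let $p=2$, $\delta=\mu_2-\mu_1$, and*
$$
\psi(x)=(x-\mu_1)(x-\mu_2)+\frac{\delta^2}{\pi}\sin\frac{\pi(x-\mu_1)}{\delta}.
$$
*Then $\{5W+2n\,\psi(\bar X)\}/(5n-3)$ is a nonnegative unbiased estimator of $\sigma^2$. Its risk is at most $2/(n-3/5)$ throughout $\mathcal M_2$.*

Thus two fifths of the degree of freedom spent on the mean can be recovered at every parameter point. We shall see that with three sub-models no fixed fraction can be recovered.

## 3 Sample-Size Thresholds

### 3.1 An Index of the Candidate Means

By (1), an improvement requires $g_h$ to vanish at each $\mu_i$ and to have a positive $r$th derivative there. This suggests the index
$$
d_r=\min\{\deg P:\ P(\mu_i)=0\ \text{ and }\ P^{(r)}(\mu_i)>0,\ \ i=1,\dots,p\}, \tag{2}
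$$
where $P$ ranges over real polynomials. The index is finite by Hermite interpolation, and $d_r\ge r$. It is unchanged by affine transformations of the means, and it cannot decrease when a mean is added.

There is a dual description. Call a linear functional
$$
\Lambda\varphi=\sum_{i=1}^p\lambda_i\,\varphi^{(r)}(\mu_i)-\sum_{i=1}^p a_i\,\varphi(\mu_i) \tag{3}
$$
a *positive formula* if the $\lambda_i$ are nonnegative and not all zero. Call it *exact through degree $m$* if it annihilates all polynomials of degree at most $m$. Functionals of the form (3) are the linear multistep formulas of numerical analysis (Henrici (1962)).

**Lemma 3.1** *A positive formula exact through degree $m$ exists if and only if $m<d_r$.*

### 3.2 Existence and Size of an Improvement

**Theorem 3.1** *Let $n\ge2$, $p\ge1$ and $r\in\{1,2\}$. The global-type estimator is dominated under $\mathcal M_p$ by an unbiased estimator if and only if*
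$$
n>2d_r-4r. \tag{4}
$$
*If (4) fails, every $h\in\mathcal U$ whose gain is nonnegative for all $i$ and $\sigma$ vanishes almost everywhere.*

The reason for the threshold is as follows. The standardized spacings $(\mu_j-\mu_i)/\sigma$ tend to zero as $\sigma\to\infty$. In that limit a positive formula forces any improvement to satisfy $\mathbf E_{\mu_i,\sigma}h^2=O(\sigma^{4r-2d_r})$ for some $i$. On the other hand, the second moment of a nonzero function on $\Re^n$ cannot decay faster than $\sigma^{-n}$. The theorem shows that this is the only obstacle, and that the boundary case allows no improvement.

The next result describes the gain when the sub-models are close together ($\sigma$ large) and when they are far apart ($\sigma$ small).

**Theorem 3.2** *Under the conditions of Theorem 3.1:*

*(i) There is a constant $C$, depending only on $n$, $r$ and the means, such that*
$$
\min_i G_r(h;i,\sigma)\le C\sigma^{-2(d_r-r)}\qquad\text{for all }h\in\mathcal U\text{ and }\sigma\ge1 .
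$$

*(ii) If (4) holds, then for every $\varepsilon\in(0,1)$ there are $h\in\mathcal U$ and $c>0$ such that*
$$
G_r(h;i,\sigma)\ge c\min\{1,\sigma^{-2(d_r-r)}\}\qquad\text{for all }i\text{ and }\sigma, \tag{5}
$$
*and $G_r(h;i,\sigma)\ge(1-\varepsilon)G_r^*$ for all $i$ and all sufficiently small $\sigma$.*

## 4 Effect of the Number and Spacing of the Sub-Models

**Proposition 4.1** *For any $p$ distinct means,*
$$
d_1=2p-1\qquad\text{and}\qquad 2\lceil p/2\rceil\le d_2\le 2p .
$$
*The lower bound for $d_2$ is attained when the means form sufficiently tight pairs, with one mean unpaired if $p$ is odd.*

Combining this with Theorems 3.1 and 3.2 gives the following conclusions.

**Corollary 4.1** *Let $n\ge2$.*

*(i) $\bar X$ is dominated by an unbiased estimator if and only if $n\ge4p-5$.*

*(ii) $S^2$ is dominated by an unbiased estimator for every choice of the means if $n\ge4p-7$, and for no choice if $n\le4\lceil p/2\rceil-8$.*

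*(iii) An unbiased estimator of $\sigma^2$ with supremum risk below $2/(n-1)$ exists if and only if $p\le2$.*

*(iv) If the set of candidate means is infinite, and $\sigma$ is unrestricted, then neither $\bar X$ nor $S^2$ is dominated by an unbiased estimator.*

Part (iv) includes the integer mean model with unknown variance. Between the two bounds in (ii) the spacing can matter. The numerical comparisons of Dukić and Peña (2005) use equally spaced means, and for these the index can be found exactly.

**Theorem 4.1** *For equally spaced means, $d_2=4\lceil p/2\rceil-2$. Hence, for $n\ge2$, $S^2$ is dominated by an unbiased estimator if and only if $n\ge8\lceil p/2\rceil-11$.*

At their sample sizes $n=3$, $10$ and $30$, an unbiased improvement therefore exists exactly when $p\le2$, $p\le4$ and $p\le10$, respectively. Table 1 lists further values.

Table 1: Smallest sample size $n\ge2$ at which an unbiased improvement exists.

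| $p$ | 2 | 3 | 4 | 5 | 6 | 9 | 17 |
|---|---|---|---|---|---|---|---|
| $\bar X$, any spacing | 3 | 7 | 11 | 15 | 19 | 31 | 63 |
| $S^2$, equal spacing | 2 | 5 | 5 | 13 | 13 | 29 | 61 |
| $S^2$, tight pairs | 2 | 2 | 2 | 5 | 5 | 13 | 29 |

For three sub-models the dependence on the spacing can be described in full.

**Proposition 4.2** *Let $p=3$, let $\varrho\ge1$ be the ratio of the larger spacing to the smaller, and let $\varrho_0=(1+\sqrt5)/2$. Then $d_2=6$ if $\varrho=1$, $d_2=5$ if $1<\varrho\le\varrho_0$, and $d_2=4$ if $\varrho>\varrho_0$. In these three cases $S^2$ is dominated by an unbiased estimator exactly when $n\ge5$, $n\ge3$ and $n\ge2$, respectively.*

## 5 The Standard Deviation and Other Powers

For $s>-(n-1)/4$, the global-type unbiased estimator of $\sigma^{2s}$ is
$$
T_s=\frac{\Gamma((n-1)/2)}{2^s\,\Gamma((n-1)/2+s)}\,W^s ,
$$
and it has finite variance. One might expect a threshold for each $s$. In fact there is none when $s$ is not a nonnegative integer.

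**Theorem 5.1** *Let $n\ge2$, $p\ge1$, $s>-(n-1)/4$ and $s\notin\{0,1,\dots,p-1\}$. There is an $\eta>0$, depending only on $(n,p,s)$, with the following property. For any $p$ distinct means there is an unbiased estimator $\tilde T$ of $\sigma^{2s}$ such that*
$$
\mathbf{Var}_{\mu_i,\sigma}(\tilde T)\le(1-\eta)\,\mathbf{Var}_{\mu_i,\sigma}(T_s)\qquad\text{for all }i\text{ and }\sigma .
$$

The theorem covers the standard deviation for all $n\ge2$, and the precision $1/\sigma^2$ for $n\ge6$. For example, with ten observations and five equally spaced means, no unbiased estimator dominates $S^2$. Yet the unbiased multiple of $S$ can be improved by a fixed percentage at every parameter point.

## 6 Concluding Remarks

Whether the sub-model structure of $\mathcal M_p$ yields an improvement without bias depends on what is being estimated. (i) For the mean, only the number of sub-models and the sample size matter. (ii) For the variance the spacing matters as well, through the single integer $d_2$. (iii) For the standard deviation an improvement always exists. Below the thresholds in (i) and (ii), every estimator that dominates the global-type one must be biased, whether it comes from selection, from averaging, or from any other device.

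Some limitations should be noted. The negative results compare unbiased estimators only, and they need $\sigma$ to be unbounded: Step 2 of the proof of Theorem 3.2(ii) gives, for every $n\ge2$, an improvement on any range $0<\sigma\le\sigma_0$. The improved estimators are not claimed to be admissible among unbiased estimators, and the constants $c$ and $\eta$ may be small. Except in Proposition 2.2, we have not required estimators of dispersion to be nonnegative. The effect of that requirement on the thresholds remains open, as does the extension to regression sub-models of different dimensions.

## A Appendix: Proofs

We write $\mathbf 1=(1,\dots,1)'\in\Re^n$, and $f_{\mu,\sigma}$ for the density of $\boldsymbol X$. Positive constants $c$ and $C$ may change from line to line, and never depend on $\sigma$. In the proofs of Theorems 3.1 and 3.2, $d=d_r$.

**Proof of Proposition 2.1:** The ratio $f_{\mu,\sigma}/f_{\mu_i,2\sigma}$ is bounded, so $h$ is square integrable under every $(\mu,\sigma)$. We may therefore differentiate $g_h$ under the integral sign. At $(\mu_i,\sigma)$, where $\mathbf Eh=0$, this gives
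$$
g_h^{(1)}=n\sigma^{-2}\,\mathbf E\{h(\bar X-\mu_i)\},\qquad g_h^{(2)}=n^2\sigma^{-4}\,\mathbf E\{h(\bar X-\mu_i)^2\}.
$$
Differentiating the identity $g_h(\mu_i,\sigma)=0$ in $\sigma$ gives $\mathbf E\{h[W+n(\bar X-\mu_i)^2]\}=0$. Hence $\mathbf{Cov}(\bar X,h)=\gamma_1\sigma^2g_h^{(1)}$ and $\mathbf{Cov}(S^2,h)=-\gamma_2\sigma^4g_h^{(2)}$, and (1) follows. ∎

**Proof of Proposition 2.2:** We first show that $|x-\sin x|\le x^2/\pi$. It suffices to prove $\sin x\ge x(1-x/\pi)$ for $x\ge0$. On $[0,\pi/2]$ this follows by integrating $\cos x\ge1-2x/\pi$, and on $[\pi/2,\pi]$ by symmetry. For $x\ge\pi$ we have $\sin x\ge\pi-x\ge x(1-x/\pi)$.

Since $\psi$ is symmetric about $(\mu_1+\mu_2)/2$, we may assume $\mu=\mu_1$. With $u=\bar X-\mu_1$,
$$
\psi(\bar X)=u^2-\phi(u),\qquad \phi(u)=\delta u-\frac{\delta^2}{\pi}\sin\frac{\pi u}{\delta}.
$$
The function $\phi$ is odd and $|\phi(u)|\le u^2$. Thus $n\psi(\bar X)$ is nonnegative, has mean $\sigma^2$, and has variance $2\sigma^4+n^2\mathbf E\phi(u)^2\le5\sigma^4$. It is independent of $W$. The stated estimator is therefore unbiased, with risk at most $\{50(n-1)+20\}/(5n-3)^2=10/(5n-3)$. ∎

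**Proof of Lemma 3.1:** Let $\mathcal V$ be the space of polynomials of degree at most $m$ that vanish at every $\mu_i$. Let $\mathcal V'\subset\Re^p$ be its image under $P\mapsto(P^{(r)}(\mu_i))_i$. Then $m<d_r$ if and only if $\mathcal V'$ misses the open positive orthant. By separation (Gordan's alternative), this holds if and only if some nonzero vector $\lambda\ge0$ is orthogonal to $\mathcal V'$. Finally, a linear functional on the polynomials of degree at most $m$ vanishes on $\mathcal V$ if and only if it is a linear combination of the evaluations at the $\mu_i$. ∎

**Proof of Theorem 3.2(i):** By Lemma 3.1, take a positive formula $\Lambda$ exact through degree $d-1$, normalized so that $\sum_i\lambda_i=1$. Since $r\le d$, Taylor's theorem gives $|\Lambda\varphi|\le C\sup_{[\mu_1,\mu_p]}|\varphi^{(d)}|$.

Choose $j$ with $\lambda_j>0$, and translate the data and the means so that $\mu_j=0$. Put $Z=\sqrt n\bar X/\sigma$ and $\tau=\sqrt n\mu/\sigma$. The likelihood ratio $\ell(\mu)=f_{\mu,\sigma}/f_{0,\sigma}=\exp(\tau Z-\tau^2/2)$ satisfies
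$$
\ell^{(d)}(\mu)=(\sqrt n/\sigma)^d\,He_d(Z-\tau)\,\ell(\mu),
$$
where $He_d$ is the Hermite polynomial. For $\sigma\ge1$ and $\mu\in[\mu_1,\mu_p]$ the number $\tau$ is bounded. Hence $|\Lambda\ell|\le C\sigma^{-d}e^{Z^2/8}$.

For $h\in\mathcal U$ define
$$
N(\sigma)^2=\mathbf E_{0,\sigma}h^2,\qquad M(\sigma)=\mathbf E_{0,\sigma}\{|h|e^{Z^2/8}\}.
$$
Since $g_h$ vanishes at every $\mu_i$, we have $\sum_i\lambda_ig_h^{(r)}(\mu_i,\sigma)=\Lambda g_h(\cdot,\sigma)=\mathbf E_{0,\sigma}\{h\,\Lambda\ell\}$. By (1),
$$
\sum_i\lambda_iG_r(h;i,\sigma)\le C\sigma^{-d}M(\sigma)-\lambda_j\sigma^{-2r}N(\sigma)^2,\qquad\sigma\ge1. \tag{6}
$$
The Cauchy–Schwarz inequality gives $M\le2^{1/4}N$, as in the variance bounds of Bhattacharyya (1946) and Barankin (1949). Maximizing the resulting quadratic in $N$ bounds the right side of (6) by $C\sigma^{2r-2d}$. ∎

**Proof of Theorem 3.1:** Sufficiency of (4) follows from Theorem 3.2(ii), which is proved next. Conversely, suppose that $n\le2d-4r$ and that $h\in\mathcal U$ has nonnegative gain everywhere. In the notation above, (6) gives, for $\sigma\ge1$,
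$$
\sigma^nN(\sigma)^2\le C\sigma^{n+2r-d}M(\sigma)\le C\sigma^{n/2}M(\sigma). \tag{7}
$$
Since $M\le2^{1/4}N$, the left side is bounded. By monotone convergence it tends to $(2\pi)^{-n/2}\int h^2d\boldsymbol x$ as $\sigma\to\infty$. Hence $h\in L^2(\Re^n)$.

Next, $Z^2\le\|\boldsymbol X\|^2/\sigma^2$, so
$$
\sigma^{n/2}M(\sigma)\le\int|h(\boldsymbol x)|\,\sigma^{-n/2}e^{-3\|\boldsymbol x\|^2/(8\sigma^2)}\,d\boldsymbol x .
$$
The functions multiplying $|h|$ have constant $L^2$ norm and tend to zero uniformly. They therefore tend to zero weakly in $L^2(\Re^n)$. The right side of (7) thus tends to zero, and $\int h^2d\boldsymbol x=0$. ∎

**Proof of Theorem 3.2(ii):** *Step 1: a family of unbiased estimators of zero.* For integers $m,l\ge0$ there is a symmetric polynomial $q_{ml}$ on $\Re^n$, homogeneous of degree $m+2l$, with $\mathbf E_{\mu,\sigma}q_{ml}=\mu^m\sigma^{2l}$ for all $(\mu,\sigma)$. This follows by induction on $m$, because $\mathbf E\{\bar X^mW^l\}$ is a positive multiple of $\mu^m\sigma^{2l}$ plus a combination of the terms $\mu^{m-2j}\sigma^{2l+2j}$ with $j\ge1$. In particular, $q_{10}=\bar X$ and $q_{20}=\bar X^2-S^2/n$.

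For a polynomial $P(\mu)=\sum_{m=0}^Kb_m\mu^m$ of degree $K$, and for $t\ge0$, define
$$
U_t[P](\boldsymbol x)=e^{-t\|\boldsymbol x\|^2/2}\sum_{m=0}^Kb_m\sum_{l=0}^{K-m}\binom{K-m}{l}(-t)^lq_{ml}(\boldsymbol x),
$$
with $U_t[0]=0$. The double sum is unbiased for $\sum_mb_m\mu^m(1-t\sigma^2)^{K-m}$. Put $\rho=1/(1+t\sigma^2)$. Completing the square gives
$$
e^{-t\|\boldsymbol x\|^2/2}f_{\mu,\sigma}(\boldsymbol x)=\rho^{n/2}e^{-nt\rho\mu^2/2}f_{\rho\mu,\sqrt\rho\,\sigma}(\boldsymbol x).
$$
Since $1-t\rho\sigma^2=\rho$, it follows that
$$
\mathbf E_{\mu,\sigma}U_t[P]=\rho^{n/2+K}e^{-nt\rho\mu^2/2}P(\mu). \tag{8}
$$
Thus $U_t[P]\in\mathcal U$ whenever $P$ vanishes at all the means. In that case the $r$th derivative of (8) at $\mu_i$ is
$$
\rho^{n/2+K}e^{-nt\rho\mu_i^2/2}\times\begin{cases}P'(\mu_i),&r=1,\\ P''(\mu_i)-2nt\rho\mu_iP'(\mu_i),&r=2.\end{cases} \tag{9}
$$

Letting $\sigma\to0$ in (8) gives the first relation below. The bound $|t^lq_{ml}(\boldsymbol x)|\le C\|\boldsymbol x\|^m(t\|\boldsymbol x\|^2)^l$ gives the second, with $C$ independent of $t$:
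$$
U_t[P](\mu\mathbf 1)=e^{-nt\mu^2/2}P(\mu),\qquad |U_t[P](\boldsymbol x)|\le C(1+\|\boldsymbol x\|)^Ke^{-t\|\boldsymbol x\|^2/4}. \tag{10}
$$
We shall also use the fact that the gradient of a smooth symmetric function at a point $\mu\mathbf 1$ is a multiple of $\mathbf 1$.

*Step 2: an estimator satisfying (5).* Let $P$ attain the minimum in (2). Choose $t_0\in(0,1]$, requiring when $r=2$ that $4nt_0|\mu_iP'(\mu_i)|\le P''(\mu_i)$ for all $i$. Put $b=d-r$. Let $\nu$ be the probability measure on $[0,t_0]$ with $\nu[0,t]=(t/t_0)^b$, understood as the point mass at $0$ if $b=0$. Define
$$
u=\int U_t[P]\,\nu(dt).
$$
This function is smooth and symmetric, and it belongs to $\mathcal U$ by (10) and Fubini's theorem. Also by (10), $u(\mu_i\mathbf 1)=0$ and $|u(\boldsymbol x)|\le C(1+\|\boldsymbol x\|)^{d-2b}$. The expression (9) is positive for $t\le t_0$, and it is at least $c$ if in addition $t\sigma^2\le1$. Therefore
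$$
g_u^{(r)}(\mu_i,\sigma)\ge c\,\nu[0,\sigma^{-2}]\ge c\min\{1,\sigma^{-2b}\}.
$$

If $r=1$, put $v=u$. If $r=2$, put $v=u+U_1[R]$, where the polynomial $R$ is chosen by Hermite interpolation so that, for all $i$,
$$
R(\mu_i)=0,\qquad e^{-n\mu_i^2/2}R'(\mu_i)=-\frac{d}{d\mu}u(\mu\mathbf 1)\Big|_{\mu=\mu_i},\qquad R''(\mu_i)=2n|\mu_iR'(\mu_i)| .
$$
By (9), the added term does not lower $g^{(2)}$ at any $\mu_i$. By (10) and symmetry, it makes the gradient of $v$ vanish at each $\mu_i\mathbf 1$. For both values of $r$ we now have $v\in\mathcal U$ and
$$
g_v^{(r)}(\mu_i,\sigma)\ge c\min\{1,\sigma^{-2b}\},\qquad |v(\boldsymbol x)|\le C(1+\|\boldsymbol x\|)^{2r-d},\qquad |v(\boldsymbol x)|\le C\|\boldsymbol x-\mu_i\mathbf 1\|^r .
$$
The third bound follows from Taylor's theorem near $\mu_i\mathbf 1$, and from the second bound elsewhere, since $2r-d\le r$. It implies $\sigma^{-2r}\mathbf E_{\mu_i,\sigma}v^2\le C$ for all $\sigma$. By (1), a small multiple of $v$ has positive gain on any given range $0<\sigma\le\sigma_0$. So far (4) has not been used.

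For $\sigma\ge1$ we claim that $\mathbf E_{\mu_i,\sigma}v^2\le C\sigma^{4r-2d}$. This is immediate from the second bound if $d\le2r$. If $d>2r$, that bound gives
$$
\mathbf E_{\mu_i,\sigma}v^2\le C\,\mathbf E_{\mu_i,\sigma}\|\boldsymbol X-\mu_i\mathbf 1\|^{4r-2d}=C\sigma^{4r-2d}\,\mathbf E\{(\chi^2_n)^{2r-d}\},
$$
and the last expectation is finite by (4). Thus $\sigma^{-2r}\mathbf E_{\mu_i,\sigma}v^2\le C\min\{1,\sigma^{-2b}\}$ for all $\sigma$. By (1),
$$
G_r(\alpha v;i,\sigma)\ge(c\alpha-C\alpha^2)\min\{1,\sigma^{-2b}\}\qquad(\alpha>0).
$$
For small $\alpha$, the function $h_0=\alpha v$ satisfies (5).

*Step 3: approaching the gain $G_r^*$.* For $j=1,\dots,p$, $t\ge1$ and $L\ge1$, let
$$
P_j(\mu)=\mu^r\prod_{l\ne j}\Big(1-\frac{\mu}{\mu_l-\mu_j}\Big)^r,\qquad V_{j,t}(\boldsymbol x)=U_t[P_j](\boldsymbol x-\mu_j\mathbf 1),\qquad v_L=\frac1L\sum_{j=1}^p\int_{e^L}^{e^{2L}}V_{j,t}\,\frac{dt}t .
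$$
The polynomial $P_j(\mu-\mu_j)$ has a zero of order $r$ at every mean, so $v_L\in\mathcal U$ by (8). Below, $o(1)$ refers to $L\to\infty$ and is uniform in $\sigma$.

Fix $i$, and put $\boldsymbol z=\boldsymbol x-\mu_i\mathbf 1$ and $h^*(\boldsymbol x)=q_{r0}(\boldsymbol z)$. The competitor defined by $h^*$ is the UMVU estimator of the $i$th sub-model. In that sub-model, $\beta h^*$ has gain $(2\beta-\beta^2)G_r^*$ for any constant $\beta$.

For $t\ge1$ and $m\ge r$ we have $|t^lq_{ml}(\boldsymbol z)|\le C\|\boldsymbol z\|^r(\sqrt t\|\boldsymbol z\|)^{m-r+2l}$. The lowest-order term of $P_i$ is $\mu^r$. Consequently
$$
|V_{i,t}|\le C\|\boldsymbol z\|^re^{-t\|\boldsymbol z\|^2/4},\qquad \big|V_{i,t}-h^*I\{t\|\boldsymbol z\|^2\le1\}\big|\le C\|\boldsymbol z\|^r\sqrt t\,\|\boldsymbol z\|\,e^{-t\|\boldsymbol z\|^2/4}. \tag{11}
$$
The integral of the last bound against $dt/t$ is at most $C\|\boldsymbol z\|^r$. Replacing $I\{t\|\boldsymbol z\|^2\le1\}$ by $I\{t\sigma^2\le1\}$ changes the integral of the indicator by at most $2|\log(\|\boldsymbol z\|/\sigma)|$.

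Now let $j\ne i$. By (10) and symmetry, $V_{j,t}$ vanishes to order $r$ at $\mu_i\mathbf 1$. On the ball $\|\boldsymbol z\|\le\sqrt n|\mu_i-\mu_j|/2$, its derivatives of order $r$ tend to zero uniformly as $t\to\infty$, because of the exponential factor. Off this ball, $|V_{j,t}|\le Ct^{-r/2}$ by the first bound in (11), applied with index $j$. Hence $\sup_{\boldsymbol z\neq 0}|V_{j,t}|/\|\boldsymbol z\|^r\to0$ as $t\to\infty$.

Together these estimates give
$$
\sigma^{-2r}\,\mathbf E_{\mu_i,\sigma}(v_L-\beta h^*)^2=o(1),\qquad\text{where }\ \beta=\frac1L\int_{e^L}^{e^{2L}}I\{t\sigma^2\le1\}\frac{dt}t\in[0,1].
$$
Risks are squared $L^2$ norms, so $G_r(v_L;i,\sigma)=(2\beta-\beta^2)G_r^*+o(1)$. This is at least $-o(1)$ for all $\sigma$, and it equals $G_r^*+o(1)$ for $\sigma\le e^{-L}$.

For $\sigma\ge1$ a finer bound is needed. By (11), $\int V_{j,t}^2d\boldsymbol x\le Ct^{-r-n/2}$ for every $j$, so $\mathbf E_{\mu_i,\sigma}v_L^2=o(1)\sigma^{-n}$. By (8) and the order of the zeros, $|g^{(r)}_{V_{j,t}}(\mu_i,\sigma)|\le C\rho^{n/2+r}\le C(t\sigma^2)^{-n/2-r}$. Using (1), we conclude that for all $\sigma$
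$$
G_r(v_L;i,\sigma)\ge-o(1)\min\{1,\sigma^{-n-2r}\}\ge-o(1)\min\{1,\sigma^{-2b}\},
$$
where the last step uses (4). The gain is concave in $h$. Hence $h=(\varepsilon/2)h_0+(1-\varepsilon/2)v_L$ has both required properties when $L$ is large. ∎

**Proof of Proposition 4.1:** A polynomial with positive slope at two of its zeros has another zero between them. Hence $d_1\ge2p-1$. Equality is attained by the monic polynomial whose zeros are the means and the midpoints of consecutive means.

The polynomial $\prod_i(\mu-\mu_i)^2$ shows that $d_2\le2p$. Now let $P$ satisfy the conditions in (2) with $r=2$. For $1\le j\le\lceil p/2\rceil-1$, it has three zeros in $[\mu_{2j-1},\mu_{2j+1}]$, so it is not convex there. Since $P''$ is positive at both endpoints, $P''$ has at least two zeros in the interior. Hence $\deg P\ge2\lceil p/2\rceil$.

Finally, take $P=\prod_i(\mu-\mu_i)$, with the factor of the unpaired mean repeated if $p$ is odd. As the pairs shrink to distinct points, $P$ tends to a product of squares of distinct linear factors. The limit has a positive second derivative at each of its zeros. So $P''(\mu_i)>0$ for all $i$ once the pairs are tight enough. ∎

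**Proof of Corollary 4.1:** Parts (i) and (ii) follow from Theorem 3.1 and Proposition 4.1. Part (iii) follows from Theorem 3.2, since $d_2=2$ for $p\le2$ and $d_2\ge4$ for $p\ge3$. For (iv), apply the last assertion of Theorem 3.1 to a finite subset of the candidates so large that (4) fails. ∎

**Proof of Theorem 4.1:** We use the classical link between symmetric multistep formulas of maximal order, Padé approximation and Gaussian quadrature. Take the means to have unit spacing and to be symmetric about $0$. A formula $\Lambda$ is exact through degree $K$ if and only if $\Lambda(e^{z\mu})=O(z^{K+1})$ as $z\to0$.

Put $x=\sinh^2(z/2)=(e^z-2+e^{-z})/4$. Then
$$
z^2=4\,\mathrm{arsinh}^2\sqrt x=2\int_0^1\frac{\log(1+ux)}{u\sqrt{1-u}}\,du=x\Psi(x),
$$
where
$$
\Psi(x)=\int_0^1\frac{\omega(\tau)}{1+\tau x}\,d\tau,\qquad\omega(\tau)=2\int_\tau^1\frac{du}{u\sqrt{1-u}}>0 .
$$
The second equality holds because both sides vanish at $x=0$ and have derivative $4\,\mathrm{arsinh}(\sqrt x)/\sqrt{x(1+x)}$. The third follows from Fubini's theorem.

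*Case $p=2m+1$.* The $m$-point Gaussian quadrature for $\omega$ has nodes $\tau_j\in(0,1)$ and weights $\omega_j$, and it integrates polynomials of degree less than $2m$ exactly. Hence $\Psi(x)-\sum_j\omega_j/(1+\tau_jx)=O(x^{2m})$. Let
$$
B(x)=\prod_{j=1}^m(1+\tau_jx),\qquad A(x)=xB(x)\sum_{j=1}^m\frac{\omega_j}{1+\tau_jx}.
$$
These are polynomials of degree at most $m$, so we can write $B=\sum_i\lambda_ie^{z\mu_i}$ and $A=\sum_ia_ie^{z\mu_i}$. All the $\lambda_i$ are positive, because
$$
1+\tau_jx=\tfrac14\tau_je^z+(1-\tfrac12\tau_j)+\tfrac14\tau_je^{-z}.
$$
The resulting positive formula has $\Lambda(e^{z\mu})=z^2B-A=O(x^{2m+1})=O(z^{4m+2})$. By Lemma 3.1, $d_2\ge4m+2=2p$, and Proposition 4.1 gives equality.

*Case $p=2m+2$.* By monotonicity, $d_2\ge4m+2$. Suppose that a positive formula were exact through degree $4m+2$. Averaging it with its reflection, we may take it to be symmetric. The means are half-integers, and $\cosh((2j+1)z/2)/\cosh(z/2)$ is a polynomial of degree $j$ in $x$. Therefore
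$$
\Lambda(e^{z\mu})=\cosh(z/2)\,\{x\Psi(x)B(x)-A(x)\},
$$
where $A$ and $B=\sum_jb_jx^j\not\equiv0$ have degree at most $m$. The term in braces is a power series in $x$ and is $O(z^{4m+3})$, so it is $O(x^{2m+2})$. Thus the coefficient of $x^{m+l}$ in $\Psi B$ vanishes for $l=0,\dots,m$. With $Q(\tau)=\sum_jb_j(-\tau)^{m-j}$, this says that
$$
\int_0^1\tau^lQ(\tau)\,\omega(\tau)\,d\tau=0,\qquad l=0,\dots,m .
$$
It follows that $\int Q^2\omega=0$, which contradicts $B\not\equiv0$. Hence $d_2=4m+2$. In both cases the sample-size condition follows from Theorem 3.1. ∎

**Proof of Proposition 4.2:** Let the means be $-a$, $0$ and $b$. In (3), exactness on $1$ and $\mu$ determines the coefficients of the function values up to a common factor. Exactness on $\mu^2$, $\mu^3$ and $\mu^4$ then determines the $\lambda_i$, through a Vandermonde system. So, up to a factor, the only formula exact through degree 4 is Numerov's formula with unequal steps:
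$$
\begin{aligned}
\Lambda\varphi={}&b(a^2+ab-b^2)\varphi''(-a)+(a+b)(a^2+3ab+b^2)\varphi''(0)+a(b^2+ab-a^2)\varphi''(b)\\
&-12\{b\,\varphi(-a)-(a+b)\varphi(0)+a\,\varphi(b)\}.
\end{aligned}
$$
The coefficient of $\varphi''(0)$ is positive. Those of $\varphi''(-a)$ and $\varphi''(b)$ are both nonnegative if and only if $\varrho\le\varrho_0$. Moreover,
$$
\Lambda(\mu^5)=4ab(b^2-a^2)(2a^2+5ab+2b^2),
$$
which vanishes if and only if $a=b$. Since $4\le d_2\le6$, the result follows from Lemma 3.1 and Theorem 3.1. ∎

**Proof of Theorem 5.1:** We generate an unbiased estimator of zero by a differential operator, following the idea of Wijsman (1958), and concentrate it where $W$ is small. In this proof the constants do not depend on the means.

*Step 1: the operator.* Put $k=n-1$, $y=\sqrt n\,\bar x$ and $u_j=y-\sqrt n\mu_j$. Under $(\mu_i,\sigma)$, the density of $(\sqrt n\bar X,W)$ is proportional to $\sigma^{-n}w^{k/2-1}e_i$, where $e_i=\exp\{-(w+u_i^2)/(2\sigma^2)\}$. The vector fields
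$$
D_j=\partial_y-2u_j\partial_w,\qquad j=1,\dots,p,
$$
commute and have zero divergence. Also $D_je_i=\beta_je_i$, where $\beta_j=(u_j-u_i)/\sigma^2$ does not depend on $(y,w)$. Since $\beta_i=0$, the product $D=D_1\cdots D_p$ annihilates $e_i$, for every $i$.

Let $z_{jl}=w/(u_ju_l)$ and $\xi=\sum_lz_{ll}$, so that $|z_{jl}|\le\xi$. For any monomial $M=w^a\prod_lu_l^{m_l}$, with $a$ real and the $m_l$ integers,
$$
D_jM=\frac{u_j}{w}\,M\Big(-2a+\sum_lm_lz_{jl}\Big). \tag{12}
$$
Each $z_{jl}$ is itself such a monomial. By induction, for $J\subset\{1,\dots,p\}$, the function $(\prod_{j\in J}D_j)w^s$ equals $w^s\prod_{j\in J}(u_j/w)$ times a polynomial in the $z_{jl}$. The constant term of this polynomial is $(-2)^{|J|}s(s-1)\cdots(s-|J|+1)$.

With $Z=u_i/\sigma$, we can write $\beta_j=(u_j/w)Z^2(z_{ii}-z_{ij})$. Expanding $D(w^se_i)=e_i\prod_j(D_j+\beta_j)w^s$ therefore gives, on $\{\xi\le1\}$,
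$$
(-1)^pD(w^se_i)=e_i\,w^{s-p}\Big(\prod_ju_j\Big)(\kappa+\mathcal R),\qquad|\mathcal R|\le C\xi(1+Z^2)^p, \tag{13}
$$
where $\kappa=2^ps(s-1)\cdots(s-p+1)\ne0$.

*Step 2: the estimator of zero.* Fix a smooth function $\chi:\Re\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. For $\varepsilon\in(0,1]$ define
$$
F=w^{k/2-1+s+p}\Big(\prod_ju_j\Big)^{-1}\chi(\xi/\varepsilon),\qquad h=w^{1-k/2}DF .
$$
We set $F=0$ where some $u_j=0$, so that $F$ is smooth on $\{w>0\}$. For $N\ge1$, let $F_N=F\chi(N^{-1}\log w)$ and $h_N=w^{1-k/2}DF_N$.

By (12) and the relation $D_j\log w=-2u_j/w$, the function $w^{-s}h_N$ is a polynomial in the $z_{jl}$, in $1/\varepsilon$ and $1/N$, and in $\chi$ and its derivatives evaluated at $\xi/\varepsilon$ and $N^{-1}\log w$. It vanishes unless $\xi\le\varepsilon$. Hence $|h_N|\le C_\varepsilon w^s$ uniformly in $N$. Also $h_N\to h$ pointwise.

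On the support of $F_N$, the variable $w$ lies in a compact subset of $(0,\infty)$ and the $|u_j|$ are bounded away from zero. So $F_N$ has bounded derivatives, and integration by parts gives
$$
\iint(DF_N)\,w^ae_i\,dy\,dw=(-1)^p\iint F_N\,D(w^ae_i)\,dy\,dw,\qquad a\in\{0,s\}.
$$
Let $N\to\infty$. Since $\mathbf EW^{2s}<\infty$, dominated convergence and (13) yield, under $(\mu_i,\sigma)$,
$$
\mathbf Eh=0,\qquad\mathbf Eh^2\le C_\varepsilon\sigma^{4s},\qquad\mathbf E\{hW^s\}=\mathbf E\{W^{2s}\chi(\xi/\varepsilon)(\kappa+\mathcal R)\}. \tag{14}
$$

*Step 3: the covariance.* The variables $V=W/\sigma^2\sim\chi_k^2$ and $Z\sim N(0,1)$ are independent. Put $m=k/2+2s>0$. Then $\mathbf E[V^{2s}I\{V\le a\}]$ is at most $Ca^m$ for all $a>0$, and at least $ca^m$ for $0<a\le1$.

The inequality $\xi\le\varepsilon$ implies $V\le\varepsilon Z^2$. Conditioning on $Z$, we obtain
$$
\mathbf E\{W^{2s}\chi(\xi/\varepsilon)|\mathcal R|\}\le C\varepsilon^{m+1}\sigma^{4s}.
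$$
By a union bound, the event that $|u_j|\ge\sigma/(2p)$ for all $j$ has probability at least $1-1/\sqrt{2\pi}>1/2$. This event is independent of $V$, and on it $\xi\le4p^3V$. Restricting further to $V\le\varepsilon/(8p^3)$ gives
$$
\mathbf E\{W^{2s}\chi(\xi/\varepsilon)\}\ge c\,\varepsilon^m\sigma^{4s}.
$$

The constants in the last two displays do not depend on $\varepsilon$. We may therefore fix $\varepsilon$, depending only on $(n,p,s)$, so that (14) gives
$$
\operatorname{sgn}(\kappa)\,\mathbf{Cov}(h,W^s)\ge c\sigma^{4s},\qquad\mathbf Eh^2\le C\sigma^{4s}
$$
for all $i$ and $\sigma$. Since $\mathbf{Var}(T_s)$ is a positive constant times $\sigma^{4s}$, the estimator $\tilde T=T_s-\alpha\operatorname{sgn}(\kappa)h$ has the required property for a small $\alpha=\alpha(n,p,s)>0$. ∎
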